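# Sign representation of Boolean functions with the same spectrum summary: every density exponent occurs

Claude

*Autonomous unpublished manuscript*

## Abstract

A higher-order neuron computes a Boolean function (BF) as the sign of a real polynomial, and the least number of terms in such a polynomial is the threshold density of the BF. This number is commonly estimated from the spectrum summary, i.e. the list of absolute Walsh coefficients with their multiplicities. Sezener and Oztop found two 5-variable BFs that have the same summary and densities 9 and 11. This paper asks how large such a gap can be, and shows that in the exponent it is as large as possible. For every $n$ there are two $n$-variable BFs with exactly the same summary, one of density $2^{O(\sqrt{n\log n})}$ and the other of density $2^{n-O(\sqrt{n\log n})}$. In fact, a single summary is shared by BFs of density $2^{(\alpha+o(1))n}$ for every $\alpha\in[0,1]$. In addition, densities $O(n^2)$ and $2^{\Omega(n)}$ are shown to occur for two BFs whose Walsh coefficients agree in absolute value at every position.

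**Index terms** — Boolean Function, Polynomial Threshold Function, Threshold Density, Walsh Spectrum, Spectrum Summary, Sign-Representation

## 1 Introduction

A higher-order neuron forms products of its $\pm1$ inputs and outputs the sign of a weighted sum of these products. The least number of products (monomials) with which it can compute a Boolean function (BF) $f$ is the threshold density $\pi(f)$. Oztop (2006) showed that $0.75\times 2^n$ monomials suffice for every BF of $n\ge2$ variables, and almost all BFs need at least $0.11\times2^n$ (see Saks, 1993; O'Donnell & Servedio, 2003). For an individual BF, the standard estimates come from its Walsh spectrum $\hat f$. Bruck (1990) proved the lower bound, and Bruck and Smolensky (1992) the upper bound, in

$$\frac{2^n}{\max_\omega|\hat f(\omega)|}\;\le\;\pi(f)\;\le\;O(n)\Big(2^{-n}\sum_\omega|\hat f(\omega)|\Big)^2 .$$

Both bounds depend only on the multiset of the numbers $|\hat f(\omega)|$, which Sezener and Oztop (2015) call the *spectrum summary*. The summary also determines all spectral norms, the spectral entropy, the Fourier sparsity and the nonlinearity. In coding terms, it is the weight distribution of the coset of the first-order Reed–Muller code that contains $f$ (Berlekamp & Welch, 1972).

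Bruck and Smolensky (1992) showed that neither of the two norms above characterizes the BFs of polynomial density. Recently, Oztop (2026) showed that a minimal sign-representation may have to use a monomial whose Walsh coefficient is zero. These results leave open how much the complete summary says about the density. The closest earlier result is the computation of Sezener and Oztop (2015), who found two classes of 5-variable BFs with the same summary and densities 9 and 11. To our knowledge, the growth of this gap with $n$ has not been studied.

In this study, we determine its exponent. We construct $n$-variable BFs $f_0,\dots,f_n$, all with the same summary, such that

$$\log_2\pi(f_j)=j+O\big(\sqrt{n\log n}\big)\qquad (0\le j\le n).$$

The upper end is reached by embedding a random BF. Its summary contains roughly $2^{n/2}$ different values with irregular multiplicities, and the main work is to compensate for all of them exactly while adding only $o(n)$ variables. This is done in Sections 4 and 5. Before that, Section 3 derives a smaller gap, under a stricter notion of equality, from a theorem of Sherstov (2013).

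## 2 Spectral and sign representations

This section fixes the notation and records two standard constructions.

### 2.1 Definitions

We regard a BF as a map $f:\mathbb F_2^n\to\{-1,1\}$, so that the monomials are the functions $(-1)^{\omega\cdot x}$. A real linear combination $p$ of monomials *sign-represents* $f$ if $f(x)p(x)>0$ for all $x$, and $\pi(f)$ is the least number of monomials in such a $p$. The Walsh transform of a real function $c$ on $\mathbb F_2^n$ is

$$\hat c(\omega)=\sum_x c(x)(-1)^{\omega\cdot x}.$$

Applying the transform twice gives $2^nc$. We write $\delta$ for the indicator of the zero vector, so that $\hat\delta=1$.

A *restriction* of $f$ is obtained by fixing some variables, and its density is at most $\pi(f)$. Adding dummy variables preserves densities and equality of summaries.

Suppose that, for each assignment to $e$ chosen variables, the restriction of $f$ can be sign-represented with monomials from a fixed set $\mathcal M$. Multiplying each representation by the indicator of its assignment and adding, we get

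$$\pi(f)\le 2^e|\mathcal M|.\tag{1}$$

### 2.2 Concatenation

Let $f_x$, $x\in\mathbb F_2^e$, be BFs of the same variables $y$. Their *concatenation* is $F(x,x',y)=(-1)^{x\cdot x'}f_x(y)$, where $x'\in\mathbb F_2^e$. This construction is common in the study of cryptographic BFs (see Carlet, 2010).

**Lemma 2.1.** Each $f_x$ is a restriction of $F$, and the summary of $F$ depends only on the multiset union of the summaries of the $f_x$.

**Proof.** Setting $x'=0$ gives the first claim. Summing over $x'$ first gives $\hat F(\xi,\xi',\omega)=2^e(-1)^{\xi\cdot\xi'}\hat f_{\xi'}(\omega)$, which implies the second. ∎

## 3 Functions with equal absolute spectra

Sherstov (2013) proved that there are two linear threshold functions of $n$ variables whose conjunction has density $2^{\Omega(n)}$. We observe that a conjunction can be hidden in the signs of a spectrum.

**Theorem 3.1.** There are $n$-variable BFs $f$ and $g$ with $|\hat f(\omega)|=|\hat g(\omega)|$ for every $\omega$, such that $\pi(f)\le n^2$ and $\pi(g)=2^{\Omega(n)}$.

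**Proof.** Let $u(y),v(y)\in\{0,1\}$ be Sherstov's functions on $n-2$ variables, and put

$$f=(-1)^{x_1u(y)+x_2v(y)},\qquad g=(-1)^{u(y)v(y)}f .$$

When the transform at $(\xi_1,\xi_2,\omega)$ is summed over $x_1$ and $x_2$, only the $y$ with $u(y)=\xi_1$ and $v(y)=\xi_2$ remain. Hence $\hat g=(-1)^{\xi_1\xi_2}\hat f$.

Giving $x_1$ and $x_2$ large weights shows that $x_1u$ and $x_2v$ are linear threshold functions of $n-1$ variables each. So $f$ is sign-represented by a product of two linear polynomials with at most $n$ terms each. Finally, the restriction of $g$ to $x_1=x_2=0$ is the conjunction of $u$ and $v$. ∎

**Remark.** Here $f$ is the sign of a quadratic polynomial, and this degree cannot be lowered. If $f$ is a linear threshold function and $|\hat g|=|\hat f|$ pointwise, then negations of the output and inputs of $g$ make its coefficients of degree at most one equal to those of $f$. By the theorem of Chow (1961), the resulting function is $f$.

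## 4 Identities between spectrum summaries

By Lemma 2.1, it is enough to find two short lists of BFs with the same combined summary, such that one list contains a hard function and the other contains only easy ones. In this section, we encode summaries as polynomials and build a supply of identities between them.

### 4.1 Attainable polynomials

Let $k$ be a sufficiently large integer, and put

$$r=\lceil k\log_2k\rceil,\quad R=2^r,\quad m=2kr,\quad N=2^m=R^{2k},\quad A=R^6,\quad U=2R^2 .$$

Then $r=\Theta(\sqrt{m\log m})$ and $m^{O(k)}=R^{O(1)}$. All implied constants are absolute.

We use $m$ main variables $y=(y_1,\dots,y_k)$, divided into *blocks* $y_l\in\mathbb F_2^{2r}$. We also use *control* variables $(\tau,s,s')\in\mathbb F_2^2\times\mathbb F_2^{6r}\times\mathbb F_2^{6r}$, which take $4A^2$ values.

A function is *ternary* if its values lie in $\{-1,0,1\}$. A *product* is a function $c_1(y_1)\cdots c_k(y_k)$ with ternary factors. A *layout* is a ternary function of the control and main variables. It is *separable* if every assignment to the control variables turns it into a product.

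We work with polynomials in $X$ whose exponents may be negative or fractional, and write

$$\langle P\rangle=P(X)+P(X^{-1}),\qquad \Delta(v)=X^v-X^{-v}.$$

For a rational-valued function $c$ of any number of variables, let

$$H(c)=\sum_\omega\big\langle X^{\hat c(\omega)/(AU)}\big\rangle,\qquad D(c)=H(c)-H(|c|).$$

Thus $H(c)$ records exactly the multiset of absolute Walsh coefficients of $c$, measured in the unit $AU$.

**Definition.** A polynomial is *attainable* if it equals

$$\sum_iD(C_i)-\sum_jD(C'_j)$$

for layouts such that every $|C_i|$ and every $C'_j$ is separable. The *cost* is the total number of terms, counted with repetition.

Sums of attainable polynomials are attainable, and the costs add. The definition is deliberately asymmetric: the signs of the $C_i$ are unrestricted, because these layouts will appear only in the hard list.

### 4.2 From layouts to Boolean functions

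**Lemma 4.1.** Let $C$ be a layout such that $|C|$ is separable and $-D(C)$ is attainable at cost $R^{O(1)}$. Suppose that some assignment to the control variables turns $C$ into a BF $h(y)$. Then there are BFs $f$ and $g$ of $m+O(r)$ variables with the same summary, such that $\pi(f)\le R^{O(1)}$ and $h$ is a restriction of $g$.

**Proof.** By assumption there is an identity

$$\sum_iD(C_i)=\sum_jD(C'_j)\tag{2}$$

with $R^{O(1)}$ terms, in which $C_1=C$ and all $|C_i|$ and $C_j'$ are separable.

Introduce new variables $z\in\mathbb F_2^k$ and $z_0\in\mathbb F_2$. A ternary function $E$ of all the variables except $z_0$ defines a BF

$$E^\#=E+(-1)^{z_0}(1-|E|).$$

The two summands have disjoint spectra. Hence the polynomial $H^*(E):=H(E^\#/2)$, which records the summary of $E^\#$, equals $H(E)+H(1-|E|)$. For $E_i=\delta(z)C_i$ this gives

$$H^*(E_i)-H^*(|E_i|)=2^kD(C_i).\tag{3}$$

Next, let $C'$ be a separable layout, and fix a factorization of it for each control assignment. For $I\subseteq\{1,\dots,k\}$, obtain $C'_I$ by replacing the factors outside $I$ with their absolute values. Let $B_I$ be the $0/1$-valued function that equals $1$ exactly when, for every $l$, the $l$-th factor of $C'_I$ equals $(-1)^{z_l}$. Identifying $\zeta\in\mathbb F_2^k$ with its support, we have $\sum_z(-1)^{\zeta\cdot z}B_I=C'_{I\cap\zeta}$. Therefore

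$$H(B_I)=2^{k-|I|}\sum_{I'\subseteq I}H(C'_{I'}).$$

Put $\nu_I=(-1)^{k-|I|}2^{|I|}$, so that $\sum\nu_I=1$ and $\sum|\nu_I|=3^k$. Möbius inversion gives $\sum_I\nu_IH(B_I)=2^kH(C')$. Also $H(B_\emptyset)=2^kH(|C'|)$.

All the $B_I$ have the same number of ones, and the transforms of $B_I$ and $1-B_I$ are opposite at every nonzero frequency. Hence $H^*(B_I)-H^*(B_\emptyset)=2\big(H(B_I)-H(B_\emptyset)\big)$, and we obtain

$$\sum_I\nu_I\big(H^*(B_I)-H^*(B_\emptyset)\big)=2^{k+1}D(C').\tag{4}$$

Multiply (2) by $2^{k+1}$, substitute (3) on the left and (4) on the right, and move every negative term to the other side. This gives two lists of BFs $E^\#$, of the same length $R^{O(1)}$ and with the same combined summary. The left list contains $E_1^\#$, which has $h$ as a restriction. In the right list, every $E$ is of the form $|E_i|$ or $B_I$.

Pad both lists with constant functions until their length is a power of two. Let $g$ and $f$ be the concatenations of the left and right lists. They have $m+O(r)$ variables. By Lemma 2.1, they have the same summary and $h$ is a restriction of $g$.

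It remains to bound $\pi(f)$. After all variables other than $y$ are fixed, each $|E_i|$ and each $B_I$ is the indicator of a set $S_1\times\dots\times S_k$, possibly empty. Up to sign, the corresponding restriction of $f$ is therefore constant or equal to

$$\operatorname{sgn}\Big(\tfrac12-\#\{l:y_l\notin S_l\}\Big).$$

This uses only monomials that lie within a single block, and there are at most $kR^2$ of those. By (1), $\pi(f)\le2^{O(r)}kR^2=R^{O(1)}$. ∎

### 4.3 A four-term identity

We now produce attainable polynomials. We use two devices from the theory of Bent functions: the free signs of the Maiorana–McFarland construction (McFarland, 1973), and the decomposition of a function into four restrictions (see Canteaut & Charpin, 2003).

Write a frequency of the main variables as $\omega=(\omega_1,\dots,\omega_k)$ with $\omega_l=(a_l,b_l)\in\mathbb F_2^r\times\mathbb F_2^r$. The Bent function $\beta(a,b)=(-1)^{a\cdot b}$ satisfies $\hat\beta=R\beta$. For $0\le i\le k$, let $\varepsilon_i(\omega)=\prod_{l\le i}\beta(\omega_l)$.

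**Definition.** An *elementary function* has the form $\frac12R^i\varepsilon_i(\omega)\phi(\omega_l)$, where $l$ is any block and $\phi$ is integer-valued with $|\phi|\le R^2$. A *switch* has the form $\frac12\lambda R^i\varepsilon_i(\omega)\gamma(b_1,\dots,b_i)$, where $1\le\lambda\le R$ is an integer and $\gamma$ is any $\pm1$-valued function.

**Lemma 4.2.** Let each of $w_0,w_1,w_2$ be a sum of at most $R$ elementary functions, and let $w_3$ be a switch. Then $\sum_\omega\prod_{j=0}^3\Delta(w_j(\omega))$ and its negative are attainable at cost $4$.

**Proof.** An elementary function multiplied by $U$ factors over the blocks. In each block other than $l$, the factor is $R\beta=\hat\beta$ or $1=\hat\delta$. In block $l$ it is $R^2\psi$, with $\psi$ integer-valued and $|\psi|\le R^3$. This is the transform of the integer-valued function $\hat\psi$. Since $|\hat\psi|\le R^5$, that function is a sum of $R^5$ ternary functions. Hence, for $j=0,1,2$,

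$$Uw_j=\hat c_j,\qquad c_j=\sum_{s\in\mathbb F_2^{6r}}c_{j,s},$$

where each $c_{j,s}$ is a product, possibly zero.

For the switch, write $y_l=(y_l',y_l'')$ and consider

$$c_\gamma(y)=\gamma(y'_1,\dots,y'_i)\prod_{l\le i}\beta(y_l)\prod_{l>i}\delta(y_l).$$

Summing over the $y_l''$ shows that $\hat c_\gamma=R^i\varepsilon_i\gamma(b_1,\dots,b_i)$. Let $c_{3,s}=c_\gamma$ for $\lambda R^2$ fixed values of $s$, and let $c_{3,s}=0$ otherwise. Then $c_3=\sum_sc_{3,s}$ satisfies $\hat c_3=Uw_3$.

Define layouts $C^\pm_\gamma$ whose restrictions to $\tau=00,10,01,11$ are

$$c_{0,s}(y),\qquad c_{1,s}(y),\qquad c_{2,s'}(y),\qquad \pm c_{3,s'}(y).$$

Fix a frequency $(\sigma,\sigma',\omega)$ of the variables $(s,s',y)$. Let $v_0,\dots,v_3$ be the transforms of the four restrictions of $C_\gamma^+$ at this frequency, divided by $AU$. As the frequency of $\tau$ varies, the exponents contributed to $H(C^+_\gamma)$ are the eight sums $\pm v_0\pm v_1\pm v_2\pm v_3$ with an even number of minus signs. Those contributed to $H(C_\gamma^-)$ are the other eight. Thus

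$$H(C_\gamma^+)-H(C_\gamma^-)=\sum_{\sigma,\sigma',\omega}\prod_j\Delta(v_j),\qquad H(C_\gamma^+)+H(C_\gamma^-)=\sum_{\sigma,\sigma',\omega}\prod_j\langle X^{v_j}\rangle.\tag{5}$$

We have $v_0=0$ unless $\sigma'=0$, and $v_2=0$ unless $\sigma=0$. When $\sigma=\sigma'=0$, we have $v_j=w_j(\omega)$. So the first sum in (5) is the polynomial in the statement.

The second sum does not depend on $\gamma$, because $\gamma$ affects only the sign of $v_3$. Moreover, all the layouts $C_\gamma^\pm$ have the same absolute value, and they are separable when $\gamma$ is the constant function $\mathbf 1$. Therefore

$$H(C_\gamma^+)-H(C_\gamma^-)=2D(C_\gamma^+)-D(C_{\mathbf 1}^+)-D(C_{\mathbf 1}^-)$$

is attainable at cost $4$. Replacing $\gamma$ by $-\gamma$ gives the negative. ∎

**Corollary 4.1.** Let $3\le t\le k+1$. Let each of $w_0,\dots,w_{t-1}$ be a sum of at most $2k+1$ elementary functions, and let $w_t$ be a switch. Then

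$$\pm\Big\langle\sum_\omega X^{w_0(\omega)}\prod_{l=1}^t\Delta(w_l(\omega))\Big\rangle$$

are attainable at cost at most $2^k$.

**Proof.** Expand the first $t-3$ factors $\Delta(w_l)$. This gives $2^{t-3}$ signed terms of the form

$$\sum_\omega\big\langle X^w\Delta(w_{t-2})\Delta(w_{t-1})\Delta(w_t)\big\rangle=\sum_\omega\Delta(w)\Delta(w_{t-2})\Delta(w_{t-1})\Delta(w_t),$$

where $w$ is a sum of at most $k(2k+1)\le R$ elementary functions. Apply Lemma 4.2 to each term. ∎

### 4.4 Prescribing multiplicities

Put $J=(k+1)r$ and $V=2^J=R\sqrt N$. For $0\le j<J$, let

$$Y_j=X^{2^j}-1=X^{2^j/2}\Delta(2^j/2).$$

A *cube of order* $t$ is a polynomial $X^uY_{j_1}\cdots Y_{j_t}$, where $u$ is an integer with $|u|\le kV$ and the indices may repeat. Such products are the classical means of equalizing power sums in the Prouhet–Tarry–Escott problem (see Borwein & Ingalls, 1994). The next lemma allows exponentially many coefficients to be prescribed at small cost.

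**Lemma 4.3.** Let $G=X^uY_{j_1}\cdots Y_{j_{k+1}}$ be a cube of order $k+1$, and let $0\le j\le j_{k+1}$. Let $Q=\sum_{0\le v<2^j}q_vX^v$ have integer coefficients with $|q_v|\le R^3N/2^j$. Then $2\langle QG\rangle$ is attainable at cost $R^{O(1)}$.

**Proof.** Put $i=\lfloor j_{k+1}/r\rfloor$ and $i'=\lfloor j/r\rfloor$, so that $i'\le i\le k$. Write $2^{j_{k+1}}=\lambda R^i$, and let

$$M_0=(R/2)^{i'}(R^2/2)^{k-i'}=N/(2^kR^{i'}).$$

Then $|q_v|\le2^kR^3M_0$.

Cut the range of exponents of $Q$ into at most $R$ intervals of length $R^{i'}$. Write each $|q_v|$ as a sum of copies of $M_0$ and distinct smaller powers of two. Each of $-2,0,2$ is a sum of two signs. It follows that $2Q$ is a sum of at most $2R(2^kR^3+m)$ polynomials

$$Q'=MX^{u'}\sum_{0\le v<R^{i'}}\gamma(v)X^v,$$

where $M\le M_0$ is a power of two, $0\le u'<V$ and $\gamma(v)=\pm1$. It suffices to attain each $\langle Q'G\rangle$ at cost $2^k$.

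Factor $M=M_1\cdots M_k$ into powers of two, with $M_l\le R/2$ for $l\le i'$ and $M_l\le R^2/2$ for $l>i'$. For every $b$, at least $R/2$ vectors $a$ satisfy $\beta(a,b)=1$. So we can choose sets $\Omega_l\subseteq\{\beta=1\}$ as follows.

- For $l\le i'$, the set $\Omega_l$ contains exactly $M_l$ pairs $(a,b)$ for each $b$.
- For $l>i'$, the set $\Omega_l$ has $M_l$ elements.

On $\Omega=\Omega_1\times\dots\times\Omega_k$, all of $\varepsilon_0,\dots,\varepsilon_k$ equal $1$. Let $\bar b_l$ be the integer whose binary digits are $b_l$. Then $v(\omega)=\sum_{l\le i'}R^{l-1}\bar b_l$ takes each value $0,\dots,R^{i'}-1$ exactly $M$ times on $\Omega$.

An integer $L$ with $|L|\le R^{k+2}$ can be written as $\sum_{d=0}^kR^d\phi_d$ with integers $|\phi_d|\le R^2$. The function $L^\circ=\frac12\sum_dR^d\varepsilon_d\phi_d$ is then a sum of $k+1$ elementary functions, and it equals $L/2$ on $\Omega$. We apply Corollary 4.1 with $t=k+1$ and

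$$\begin{aligned}
w_0&=\Big(2u+2u'+\sum_{l=1}^{k+1}2^{j_l}\Big)^{\!\circ}+\sum_{l\le i'}R^{l-1}\varepsilon_{l-1}\bar b_l,\\
w_l&=(2^{j_l})^\circ\cdot 1_{\Omega_l}(\omega_l)\qquad(1\le l\le k),\\
w_{k+1}&=\tfrac12\lambda R^i\varepsilon_i\,\gamma(v(\omega)).
\end{aligned}$$

These functions have the required form, since $3(k+1)V\le R^{k+2}$, $2\bar b_l\le R^2$ and $i'\le i$.

If $\omega\notin\Omega$, then one of $w_1,\dots,w_k$ vanishes, and $\omega$ contributes nothing. If $\omega\in\Omega$, its contribution is $\gamma(v(\omega))X^{u'+v(\omega)}G$. The sum over $\omega$ is therefore $Q'G$. ∎

Some cubes of lower order are also attainable, when taken with a large coefficient.

**Lemma 4.4.** Let $t$ be even with $4\le t\le k$, and let $G=\prod_{l=1}^{t/2}X^{-2^{j_l}}Y_{j_l}^2$. Then $\pm2NG$ are attainable at cost at most $2^k$.

**Proof.** We have $G=\prod_l\Delta(2^{j_l}/2)^2$, so $\langle G\rangle=2G$. Write $2^{j_l}=\lambda_lR^{i_l}$ with $i_l=\lfloor j_l/r\rfloor$. In Corollary 4.1, take $w_0=0$ and $w_{2l-1}=w_{2l}=\frac12\lambda_lR^{i_l}\varepsilon_{i_l}$. Each of these functions is both elementary and a switch, and each of the $N$ frequencies contributes $G$. ∎

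## 5 Cancelling the summary of a typical function

We now express the summary of a given BF through the polynomials of Lemmas 4.3 and 4.4. The Laurent polynomials used for this have integer exponents and coefficients. We write $T_t(P)$ for the coefficient of $(X-1)^t$ in the Taylor expansion of $P$ at $1$, which is an integer.

### 5.1 Raising the order

A *term of order* $t$ is a cube of order $t$ multiplied by an integer of absolute value at most $2N$. The cube $X^uY_{j_1}\cdots Y_{j_t}$ is divisible by $(X-1)^t$, and its coefficient $T_t$ is $2^{j_1+\dots+j_t}$.

**Lemma 5.1.** Let $0\le t\le k$. If $P$ is a sum of $L$ terms of order $t$ and $T_t(P)=0$, then $P$ is a sum of at most $m^2L$ terms of order $t+1$.

**Proof.** We first remove the factors $X^u$. The number $|u|\le kV$ is a sum of at most $J+2k$ powers $2^j$ with $j<J$. By telescoping, $X^u-1$ is a sum of at most $J+2k$ polynomials $\pm X^{u'}Y_j$ with $|u'|\le|u|$. So replacing every $X^u$ by $1$ changes $P$ by at most $(J+2k)L$ terms of order $t+1$.

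Next, fix a chain of index tuples from $(0,\dots,0)$ to $(J-1,\dots,J-1)$ in which each step raises one index by one. Let $Z_d$ be the product $Y_{j_1}\cdots Y_{j_t}$ for the tuple of this chain with sum $d$. Any tuple with sum $d$ can be turned into that tuple by at most $tJ$ moves, each raising one index by one and lowering another by one. Since $Y_{j+1}=2Y_j+Y_j^2$, we have

$$Y_{i+1}Y_j-Y_iY_{j+1}=Y_i^2Y_j-Y_iY_j^2 .$$

Thus, at the expense of at most $2tJL$ further terms of order $t+1$, we are left with $\sum_d\alpha_dZ_d$, where $\sum|\alpha_d|\le2NL$ and $\sum\alpha_d2^d=T_t(P)=0$.

Finally, put

$$\kappa_d=\sum_{d'>d}\alpha_{d'}2^{d'-d-1}=-\sum_{d'\le d}\alpha_{d'}2^{d'-d-1}.$$

The first expression shows that $\kappa_d$ is an integer, and the second that $|\kappa_d|\le NL$. Also $\alpha_d=\kappa_{d-1}-2\kappa_d$ and $\kappa_{-1}=\kappa_{t(J-1)}=0$. Hence

$$\sum_d\alpha_dZ_d=\sum_{0\le d<t(J-1)}\kappa_d(Z_{d+1}-2Z_d).$$

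Each $Z_{d+1}-2Z_d$ equals $Z_dY_j$ for some $j$, so this is a sum of at most $tJL$ terms of order $t+1$. The total number of terms is at most $(J+2k+3tJ)L\le m^2L$. ∎

### 5.2 Typical functions

**Definition.** An $m$-variable BF $h$ is *typical* if $|\hat h(\omega)|<V$ for all $\omega$, and no value occurs more than $R^2\sqrt N$ times in its summary.

Almost all BFs are typical, as shown in the Appendix.

**Lemma 5.2.** Let $h$ be typical, and put

$$P=\sum_\omega\big\langle X^{\hat h(\omega)}\big\rangle-N\big\langle X^{\sqrt N}\big\rangle .$$

Then $-2^{k+2}P$ is attainable at cost $R^{O(1)}$.

**Proof.** We begin with the Taylor coefficients of $P$. Clearly $T_0(P)=T_1(P)=0$. Since $T_2(\langle X^v\rangle)=v^2$, Parseval's identity gives $T_2(P)=0$.

Every power sum $\sum_\omega\hat h(\omega)^e$ is divisible by $N$. For $e\ge1$, this is because it is $N$ times the value at $0$ of the $e$-fold convolution of $h$. As $t!\,T_t(X^v)=v(v-1)\cdots(v-t+1)$, it follows that $N$ divides $t!\,T_t(P)$. For $t\le k$, the exponent of $2$ in $t!$ is at most $k-1$. Hence

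$$2N\ \text{ divides }\ 2^kT_t(P)\qquad(0\le t\le k).\tag{6}$$

Next, we separate the part of $P$ that has high order. Identify an integer $0\le v<V$ with the set of positions of its binary ones, and write $Y_S=\prod_{j\in S}Y_j$. Expand $X^v=\prod_{j\in v}(1+Y_j)$, and group the subsets of size greater than $k$ according to their $k+1$ largest elements. This gives

$$X^v=\sum_{S\subseteq v,\ |S|\le k}Y_S\;+\sum_{S\subseteq v,\ |S|=k+1}Y_S\,X^{v\bmod 2^{\min S}} .$$

Summing over $v=|\hat h(\omega)|$, we get $P=P_{\rm low}+P_{\rm high}$, where

$$P_{\rm low}=\sum_{|S|\le k}\mu_S\langle Y_S\rangle-N\big\langle X^{\sqrt N}\big\rangle,\qquad P_{\rm high}=\sum_{|S|=k+1}\langle Q_SY_S\rangle .$$

There are $m^{O(k)}=R^{O(1)}$ sets $S$, and $0\le\mu_S\le N$. With $j=\min S$, the polynomial $Q_S$ has degree less than $2^j$. Each of its coefficients counts frequencies for which $|\hat h(\omega)|$ lies in one residue class modulo $2^j$. Since $h$ is typical, each coefficient is at most

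$$(V/2^j)\,R^2\sqrt N=R^3N/2^j .$$

By Lemma 4.3, $-2P_{\rm high}$ is attainable at cost $R^{O(1)}$.

It remains to treat $P_0=2^kP_{\rm low}$. This polynomial is *symmetric*, i.e. invariant under $X\mapsto X^{-1}$. Expanding the $Y_S$ shows that it is a sum of $L_0=R^{O(1)}$ terms of order $0$. Since $(X-1)^{k+1}$ divides $P_{\rm high}$, we have $T_t(P_0)=2^kT_t(P)$ for $t\le k$.

We construct symmetric polynomials $P_1,\dots,P_{k+1}$ with two properties:

- $P_t$ is a sum of $L_t$ terms of order $t$.
- $P_0-P_t$ is a sum of polynomials $\pm2NG$ as in Lemma 4.4, all of order less than $t$.

Suppose that $P_t$ has been constructed and $t\le k$. If $t\le2$, then $P_t=P_0$ and $T_t(P_t)=0$. If $t$ is odd, then again $T_t(P_t)=0$, because a nonzero symmetric polynomial vanishes to even order at $1$. In these cases we put $P_{t+1}=P_t$ and apply Lemma 5.1.

Now let $t\ge4$ be even, and put $e=t(J-1)/2$. By (6) and the second property, $T_t(P_t)/(2N)$ is an integer. By the first property, its absolute value is at most $L_t4^e$. It is therefore a sum of at most $L_t+3e$ numbers $\pm4^{e'}$ with $0\le e'\le e$.

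Each such $4^{e'}$ equals $T_t(G)$ for some cube $G$ of order $t$ from Lemma 4.4. Subtract the corresponding polynomials $\pm2NG$ from $P_t$, and call the result $P_{t+1}$. It is symmetric, it is a sum of at most $2L_t+3e$ terms of order $t$, and $T_t(P_{t+1})=0$. So Lemma 5.1 applies to it.

In all cases $L_{t+1}\le m^2(2L_t+m^2)$. Hence every $L_t$ is $R^{O(1)}$, and so is the total number of subtracted polynomials. Finally,

$$-2^{k+2}P=-2^{k+2}P_{\rm high}-4(P_0-P_{k+1})-2\langle P_{k+1}\rangle .$$

The first summand was treated above. The second is attainable by Lemma 4.4. The third is attainable by Lemma 4.3 with $j=0$, applied to each term of $P_{k+1}$. The total cost is $R^{O(1)}$. ∎

### 5.3 Results for the threshold density

**Theorem 5.1.** Every typical $m$-variable BF $h$ is a restriction of a BF $g$ of $m+O(\sqrt{m\log m})$ variables that has the same summary as a BF $f$ with $\pi(f)\le2^{O(\sqrt{m\log m})}$.

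**Proof.** Choose a linear subspace $W$ of the control space with $|W|=AU$. The transform of $1_W$ equals $AU$ at $4A^2/(AU)=2R^4$ frequencies and vanishes elsewhere. Define the layouts

$$C=1_W(\tau,s,s')\,h(y),\qquad C'=1_W(\tau,s,s')\prod_{l=1}^k\beta(y_l).$$

Then $C'$ and $|C|=|C'|$ are separable. All Walsh coefficients of $\prod_l\beta(y_l)$ are $\pm\sqrt N$, so $D(C)-D(C')=2R^4P$, with $P$ as in Lemma 5.2. Since $2^{k+2}$ divides $2R^4$, the polynomial

$$-D(C)=-2R^4P-D(C')$$

is attainable at cost $R^{O(1)}$. Lemma 4.1 now gives $f$ and $g$. ∎

**Theorem 5.2.** There is a constant $c$ such that, for every $n\ge2$, there are $n$-variable BFs $f_0,\dots,f_n$ with the same spectrum summary and

$$|\log_2\pi(f_j)-j|\le c\sqrt{n\log n}\qquad(0\le j\le n).$$

**Proof.** We may assume that $n$ is large. Write $m_k$ and $r_k$ for the parameters that belong to $k$. By Lemma 7.1, for every $k$ from some constant $k_0$ on, there is a typical BF of density at least $0.1\times2^{m_k}$. Theorem 5.1 then gives BFs $f^{(k)}$ and $g^{(k)}$ with the same summary. For an absolute constant $c_1$, they have at most $m_k+c_1r_k$ variables and satisfy

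$$\pi(f^{(k)})\le2^{c_1r_k},\qquad\pi(g^{(k)})\ge0.1\times2^{m_k}.$$

Let $e=\lceil\log_2n\rceil$ and $\rho=\sqrt{n\log n}$. Consider all $k\ge k_0$ with $m_k+c_1r_k\le n-2e$. There are fewer than $n$ of them, and they satisfy $r_k=O(\rho)$. Since $m_{k+1}-m_k=O(r_k)$, every $j\in[0,n]$ is within $O(\rho)$ of one of these $m_k$.

Add dummy variables so that all these $f^{(k)}$ and $g^{(k)}$ have $n-2e$ variables. List the $f^{(k)}$, and pad the list with constants to length $2^e$. Let $F_k$ be the concatenation of this list after the single entry $f^{(k)}$ has been replaced by $g^{(k)}$. By Lemma 2.1, all the $F_k$ have the same summary. By restriction and by (1),

$$0.1\times2^{m_k}\le\pi(F_k)\le4^e\big(2^{m_k+c_1r_k}+n2^{O(\rho)}\big).$$

Thus $\log_2\pi(F_k)=m_k+O(\rho)$. Take $f_j$ to be the $F_k$ for which $m_k$ is closest to $j$. ∎

**Corollary 5.1.** Any estimate of the threshold density that depends only on the spectrum summary is wrong by a factor of at least $2^{n/2-O(\sqrt{n\log n})}$ on some $n$-variable BF.

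**Proof.** The estimate takes the same value on $f_0$ and $f_n$, whose densities differ by a factor of $2^{n-O(\sqrt{n\log n})}$. ∎

**Remark.** The constant estimate $2^{n/2}$ is always correct within a factor of $2^{n/2}$. So the exponent in Corollary 5.1 is optimal.

## 6 Conclusion

We asked how far apart the threshold densities of BFs with the same spectrum summary can be. The gap between 9 and 11 found in five dimensions grows to a gap between $2^{o(n)}$ and $2^{n-o(n)}$, and all intermediate exponents occur for the same summary. Consequently, in the worst case, the spectral norms, the spectral entropy and the nonlinearity taken together say nothing about the exponent of the number of monomials that a neuron needs. Even the magnitude of every individual Walsh coefficient cannot distinguish quadratic from exponential density.

The hard functions in Theorem 5.2 come from a counting argument and are not explicit. We do not know whether a BF of density $2^{n-o(n)}$ can share its summary with a BF of polynomial density, or whether Theorem 5.2 holds with pointwise equality of the absolute spectra. Our summaries are also far from flat, so the question of Sezener and Oztop (2015) whether all Bent functions in a given dimension have the same density is not settled here.

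## 7 Appendix

### 7.1 Almost all functions are typical and hard

**Lemma 7.1.** With probability tending to $1$ as $k\to\infty$, a uniformly random $m$-variable BF $h$ is typical and satisfies $\pi(h)\ge N/10$.

**Proof.** By Hoeffding's inequality, the probability that some $|\hat h(\omega)|$ is at least $V=R\sqrt N$ is at most $2Ne^{-R^2/2}=o(1)$.

Fix an integer $v$ and $r$ distinct frequencies. The values of the corresponding monomials partition $\mathbb F_2^m$ into at most $R$ cells of equal size. The sums of $h$ over the cells are independent, and each takes any given value with probability at most $(R/N)^{1/2}$. The $r$ monomials are linearly independent over the reals. So the requirement that all $r$ Walsh coefficients equal $v$ determines $r$ of the cell sums from the others, and it has probability at most $(R/N)^{r/2}$.

Let $Z$ be the number of $\omega$ with $\hat h(\omega)=v$. Then

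$$\mathbb E\,[Z(Z-1)\cdots(Z-r+1)]\le(RN)^{r/2}.$$

If $Z\ge2R\sqrt N$, the product on the left is at least $(R\sqrt N)^r$. By Markov's inequality, this event has probability at most $R^{-r/2}$. The union bound over $|v|<V$ gives $2R^{k+1-r/2}=o(1)$. Outside these events, each absolute value occurs at most $4R\sqrt N\le R^2\sqrt N$ times, so $h$ is typical.

The density bound is the standard count (Cover, 1965; Saks, 1993). A fixed set of $d=\lfloor N/10\rfloor$ monomials sign-represents at most $2\sum_{i<d}\binom{N-1}{i}$ BFs. The binary entropy of $1/10$ is less than $0.47$. Hence at most $2^{0.94N+1}=o(2^N)$ BFs have density at most $d$. ∎
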